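# A Parity Proof that Convex Recursive Deletion Regions Are Two-Layer Implementable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex recursive deletion (CoRD) region is the alternating difference of a finite nest of convex polytopes. Shonkwiler showed that every such region can be classified by a two-layer net of threshold neurons. We prove this by a parity count. A nonempty finite subset of the region lies in an odd number of the polytopes, and one of the complement lies in an even number. This number can be read from the average output of the first layer over the subset. Hence the outputs for the two classes have disjoint convex hulls, and a hyperplane separates them. Beyond this last standard fact, the proof uses no induction, choice of weights or estimate.

## §1 Introduction

A *neuron* with weight vector $w\in\mathbb R^n$ and threshold $\theta$ outputs 1 on the closed half-space $H^1=\{x: x\cdot w\ge\theta\}$ and 0 on the open half-space $H^0=\{x:x\cdot w<\theta\}$. We call these its two *sides*. Every open or closed half-space is a side of some neuron.

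A *layer* of $m$ neurons, with sides $H_j^0,H_j^1$, defines a map $q$ from $\mathbb R^n$ to the vertex set $Q_m=\{0,1\}^m$ of the unit cube:

$$q_j(x)=i\iff x\in H_j^i .$$

A region $S\subset\mathbb R^n$ is *two-layer implementable* if there are a layer $q$ and an output neuron $(u,\eta)$ such that

$$S=\{x: u\cdot q(x)\ge\eta\}.$$

In other words, a hyperplane must separate the finite sets $q(S)$ and $q(S')$, where $S'$ is the complement of $S$. The usual test for this is in terms of convex hulls, written $\operatorname{co}$.

**Separation Fact.** *If $A,B\subset\mathbb R^m$ are finite and $\operatorname{co}A\cap\operatorname{co}B=\emptyset$, then there are $u$ and $\eta$ such that $u\cdot a\ge\eta$ for all $a\in A$ and $u\cdot b<\eta$ for all $b\in B$.*

For completeness we recall the reason. The case of an empty set is trivial. Otherwise take a closest pair $a_0\in\operatorname{co}A$, $b_0\in\operatorname{co}B$, and put $u=a_0-b_0$. Moving $a_0$ toward $a$, or $b_0$ toward $b$, cannot shorten $u$. So $u\cdot a\ge u\cdot a_0>u\cdot b_0\ge u\cdot b$, and $\eta=u\cdot a_0$ will do.

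Shonkwiler [8] proved that the CoRD regions, defined in §2, are two-layer implementable. His proof descends through the faces of the cube one hyperplane at a time. At each step it distinguishes included from excluded polytopes and applies a separation lemma. Cabrelli, Molter and Shonkwiler [3] give an algorithm that constructs the net.

The simplest earlier route we know goes through decision lists [7]. One lists the half-spaces polytope by polytope, and observes that the class of $x$ is decided by the first half-space that misses $x$. It is known that such a list can be computed by a two-layer net [9], [1], [2]; see also [4, §5.2]. To see this, give the $j$th test the weight $\pm2^{m-j}$, with the sign determined by its polytope. Then check that each weight exceeds all later ones combined in absolute value, and set the threshold to suit the points that no half-space misses. The same argument can be run as an induction, adding a dominating weight at each step.

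This paper gives a proof of the full theorem that needs neither the descent nor the dominating weights. The half-spaces are not ordered, signed or weighted. Included and excluded polytopes are treated alike, as are open and closed sides. The Separation Fact is applied once. The cost is that the proof, like that of [8], gives no formula for the output weights, whereas the decision list argument does.

Two earlier ideas are close to ours. Proving separability by ruling out equal averages of true and false points is the classical asummability method of threshold logic [6]. Also, Eiter, Ibaraki and Makino [5] relate decision lists to nested differences and to Horn functions: after suitable variables are complemented, the true points and the false points of a 1-decision list are each closed under coordinatewise minimum. The lemma of §2 is a geometric relative of that property. Our contribution is the parity argument joining these ideas, which we have not seen elsewhere. No result from the cited papers is assumed.

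## §2 Subsets of CoRD Regions

As in [8], a *convex polytope* is an intersection of finitely many half-spaces, each open or closed. It may be unbounded, empty, or all of $\mathbb R^n$.

**Definition.** Given convex polytopes $C_1\supset C_2\supset\dots\supset C_p$ with $p$ even, their *CoRD region* is

$$S=(C_1\setminus C_2)\cup(C_3\setminus C_4)\cup\dots\cup(C_{p-1}\setminus C_p).$$

A nest of odd length is completed by the empty set. The inclusions need not be strict, and we count the polytopes by their indices.

Thus $S$ consists of the points that lie in an odd number of the $C_k$. This description passes from points to sets.

**Main Lemma.** *A nonempty subset of $S$ is contained in an odd number of the $C_k$. A nonempty subset of $S'$ is contained in an even number.*

**Proof.** Take a point of the subset that lies in the fewest $C_k$. Since the polytopes are nested, those containing this point are exactly those containing the whole subset. ∎

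## §3 Convex Hulls Corresponding to CoRD Regions

**Main Theorem.** *Every CoRD region $S\subset\mathbb R^n$ is two-layer implementable. The first layer may be any layer whose sides include the half-spaces used to define $C_1,\dots,C_p$.*

**Proof.** Let $q$ be such a layer. By the Separation Fact, it suffices to show that $\operatorname{co}q(S)$ and $\operatorname{co}q(S')$ are disjoint.

A common point $z$ would be an average of $q$, with strictly positive coefficients, over a nonempty finite set $X\subset S$, and also over a nonempty finite set $Y\subset S'$. Such an average of 0's and 1's equals $i\in\{0,1\}$ exactly when all its terms do. So for every side $H_j^i$,

$$X\subset H_j^i\iff z_j=i\iff Y\subset H_j^i .$$

Each $C_k$ is an intersection of sides, so $X$ and $Y$ are contained in the same $C_k$. By the Main Lemma, the number of these is both odd and even, a contradiction. ∎

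**Remark.** The net uses one first-layer neuron per defining half-space, as in [8]. It classifies every point of $\mathbb R^n$ correctly, including boundary points. We have assumed neither boundedness nor general position, and the boundaries of different polytopes may meet.

The corresponding statement about cubes is a special case. A *subcube* of $Q_m$ is a set of vertices obtained by fixing some of the coordinates.

**Corollary.** *Let $R_1\supset\dots\supset R_p$ be subcubes of $Q_m$. The vertices lying in an odd number of the $R_k$ can be separated from the remaining vertices by a hyperplane.*

**Proof.** Take $n=m$ and $H_j^1=\{x:x_j\ge\frac12\}$, so that $q$ fixes every vertex of $Q_m$. The sets $C_k=q^{-1}(R_k)$ are nested intersections of sides. Apply the Main Theorem to their CoRD region. ∎
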